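# Sequential change-point detection without separation: randomized alarms and a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that keeps running after its first alarm should raise an alarm only if the mean has changed since the previous one, and should raise one soon after every strong change. We determine how strong a change must be for this to be possible, when the noise is sub-Gaussian and the sequence of means is arbitrary.

Call *energy* of a change its squared size times the length of the shorter adjacent segment. Over $n$ observations, an energy of order $\ln n$ suffices for a single change, for well-separated changes, and for arbitrary means in the batch setup. We prove that in the sequential setup the necessary and sufficient energy is $n^{1/3}$, up to logarithmic factors. Our bounds match up to a constant when the false alarm probability is polynomially smaller than the miss probability. To detect one given change with both error probabilities at most $\delta$, the energy required is $(2+o(1))\ln n/(\delta\ln(1/\delta))$, as $n\to\infty$ and then $\delta\to0$.

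The lower bounds hold for all strategies, whether or not they restart. They are attained by a scan test whose alarm times are randomized by one uniform variable. We also give a relaxed notion of false alarm under which logarithmic energy suffices again.

## 1. Change-point setups

In sequential change-point detection, observations $Y_1,Y_2,\dots$ arrive one at a time and changes in their distribution must be reported quickly. The classical theory (Page, 1954; Lorden, 1971; Lai, 1998) ends at the first alarm. In practice monitoring continues, and the stream may contain changes of all sizes and durations.

**One change** Suppose the mean jumps once, by $\Delta$, between two unknown values. Scan statistics then detect the jump with a delay of order $\ln(n/\delta)/\Delta^2$ and error probabilities $\delta$, provided a comparable number of observations precede it (Maillard, 2019; Yu et al., 2020). Lower bounds and refinements appear in Lai and Xing (2010), Huang and Veeravalli (2025) and Saha and Ramdas (2026).

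**Several changes** The usual approach restarts the test after each alarm. Yu et al. (2020) analyze it when all changes are well separated. Maillard (2019) also allows undetectable changes. His full guarantee assumes that they are isolated, and that every other change is detectable with a margin. He explains why: a late alarm just before a strong change leaves a restarted test with too few pre-change observations.

Later work has gone around this difficulty. Sankararaman and Narayanaswamy (2023) control false alarms for arbitrary means, but study the delay for a single change. Gafni et al. (2026) drop separation, but measure cumulative estimation error. In the batch setup the difficulty is absent: Verzelen et al. (2020) find every change whose energy exceeds a multiple of $\ln n$, with no spurious estimate, among arbitrarily many weak changes. One might therefore expect a sequential strategy that keeps all its data to do equally well. We show that none does.

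**Sequential setup** Write $Y_t=\mu_t+\xi_t$, where $\mu$ is an arbitrary deterministic real sequence. Intervals of time are intervals of integers. We call $\tau$ a *change point* of size $\Delta$ if $\Delta=|\mu_{\tau+1}-\mu_\tau|>0$. At time $t$, a strategy decides whether to raise an alarm, using $Y_1,\dots,Y_t$ and an independent random seed. Its alarm times are $T_1<T_2<\dots$, and we set $T_0=1$.

**Delay and false alarms** We use the notion of false alarm of Sankararaman and Narayanaswamy (2023), which is the one restarted tests control, and the terminology of Maillard (2019).

**Definition 1 (Uniformly-good strategies)** *The alarm $T_k$ is* false *if $\mu$ is constant on $[T_{k-1},T_k]$. A strategy is $\alpha$-uniformly-good up to time $n$ if, for every process satisfying Assumption 1 below,*
$$\text{(False alarm)}\qquad \mathbb P\big(\text{some alarm in }[1,n]\text{ is false}\big)\le\alpha .$$

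**Definition 2 (Clear changes)** *Let $\tau$ be a change point of size $\Delta$, and put $\ell=\lceil A/\Delta^2\rceil$ and $d=\lceil B/\Delta^2\rceil$. The change is $(A,B)$-clear if $\ell\le\tau$ and $\mu$ is constant on each of $(\tau-\ell,\tau]$ and $(\tau,\tau+d]$. It is* missed *if there is no alarm in $(\tau,\tau+d]$. With a horizon $n$, only changes with $\tau+d\le n$ are considered.*

A change is $(E,E)$-clear exactly when its energy is at least $E$. Other changes may occur freely, and the strategy may report or ignore them. A guarantee for $(A,B)$ implies the same guarantee for all larger values.

We study three optimal values at horizon $n$.

- $\beta^\star_n(A,B,\alpha)$ is the infimum, over $\alpha$-uniformly-good strategies, of the worst-case probability of missing one given $(A,B)$-clear change.
- $E^{\rm one}_n(\delta)$ is the infimum of the $E$ such that $\beta_n^\star(E,E,\delta)\le\delta$.
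- $E^{\rm all}_n(\alpha,\beta)$ is the infimum of the $E$ such that some $\alpha$-uniformly-good strategy, on every process, misses no $(E,E)$-clear change with probability at least $1-\beta$.

## 2. Outline and contributions

We make a single assumption, and it concerns only the noise.

**Assumption 1 (Sub-Gaussian noise)** *The $\xi_t$ are independent, and $\mathbb E\,e^{u\xi_t}\le e^{u^2/2}$ for all $t$ and all real $u$.*

A known noise level $\sigma$ is handled by rescaling. The table shows the energy at which detection is guaranteed with error probabilities $\delta$.

| Setup | Energy | Source |
|---|---|---|
| Sequential, one change or separated changes | $O(\ln(n/\delta))$ | Maillard (2019), Yu et al. (2020) |
| Batch, arbitrary means, all strong changes | $O(\ln(n/\delta))$ | Verzelen et al. (2020) |
| Sequential, arbitrary means, one given change | $\sim 2\ln n/(\delta\ln(1/\delta))$ | Theorem 8 |
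| Sequential, arbitrary means, all strong changes | $(n/\delta)^{1/3}$, up to a factor $O(\ln^{2/3}n)$ | Theorem 9 |

The last two energies are both necessary and sufficient. Separation assumptions therefore cannot be removed by a better algorithm or analysis: without them, the threshold becomes polynomial in $n$. We know of no earlier lower bound of this kind.

Sections 3 and 4 present the strategy and its finite-time guarantees. Section 5 establishes optimality. Section 6 shows how to recover logarithmic thresholds by weakening Definition 1. Proofs are in the appendices.

Several of our tools are borrowed. Scanning a sparse family of windows to obtain intervals that each contain a change follows Jang and Walther (2024). Our randomization is systematic sampling (Madow, 1949) on a logarithmic time scale, a scale also used in randomized online search (Kao et al., 1996). The lower bounds use the pigeonhole and change-of-measure method of Lai (1998). The obstruction itself resembles the difficulty of ordering two nearly simultaneous events (Lamport, 2012).

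## 3. Concentration of scan statistics and randomized alarm times

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $\mathcal W=\{\lceil(1+\varepsilon)^k\rceil:k\ge0\}$ and $\mathcal W_t=\mathcal W\cap[1,t]$. Write $\bar Y_I$ for the empirical mean on $I$. For $w,w'\in\mathcal W$ with $w+w'\le t$, define
$$Z_{t,w,w'}=\sqrt{\frac{ww'}{w+w'}}\Big(\bar Y_{(t-w',t]}-\bar Y_{(t-w'-w,\,t-w']}\Big),\qquad \lambda_t=\sqrt{2\ln\frac{6|\mathcal W_t|^2\,t\ln^2t}{\delta}} .$$

**Lemma 3 (Time-uniform concentration)** *The event $\Omega$ that $|Z_{t,w,w'}-\mathbb EZ_{t,w,w'}|\le\lambda_t$ for all $t,w,w'$ has probability at least $1-\delta$.*

If $|Z_{t,w,w'}|>\lambda_t$, we call the interval $[t-w-w'+1,t]$ a *certificate*. On $\Omega$, the mean is not constant on any certificate.

Let $\rho_t$ be the largest left endpoint of a certificate contained in $[1,t]$, or $0$ if there is none. The *age* at time $t$ is $x_t=t-\rho_t$, with $\rho_0=x_0=0$. On $\Omega$,
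$$\mu\text{ is constant on }(r,t]\quad\Longrightarrow\quad\rho_t\le r\ \text{ and }\ x_t\ge t-r.\tag{1}$$

**The clock strategy** Choose a rate $\theta>0$ and an integer $R\ge1$. Draw $U$ uniformly on $[0,1)$, once, and set
$$\text{(Clock)}\qquad \varphi_t=\frac{\theta}{x_t}\,\mathbb I\{x_{\rho_t}\ge R^2\},\qquad \Phi_t=U+\sum_{s=1}^t\varphi_s .$$
The clock *ticks* at $t$ if $\lfloor\Phi_t\rfloor>\lfloor\Phi_{t-1}\rfloor$. The alarm times are
$$\text{(Alarm)}\qquad T_k=\min\big\{t>T_{k-1}:\ \rho_t\ge T_{k-1},\text{ and either }x_t\le R\text{ or the clock ticks at }t\big\}.$$

The condition $\rho_t\ge T_{k-1}$ prevents false alarms. Evidence of a very recent change is reported at once, while older evidence waits for a tick. Since the clock slows down with age, an alarm is unlikely to fall at the very end of a long constant segment, where it would mask the next change.

The variables $\varphi_t$ depend only on the observations. As $\mathbb E\lfloor U+y\rfloor=y$ for all $y$, every set of times $W$ satisfies
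$$\mathbb P(\text{the clock ticks in }W\mid Y)\le\sum_{s\in W}\varphi_s.\tag{2}$$
Moreover, every interval on which the $\varphi_s$ sum to at least $1$ contains a tick. For fixed $\varepsilon$, step $t$ costs $O(\ln^2t)$ operations if partial sums are stored.

## 4. Non-asymptotic detection delay for arbitrary means

**Theorem 4 (Detection delay)** *Run the clock strategy with $\varepsilon=1$. Call a change point $\tau$* admissible *if it is $(32R\lambda_{2\tau}^2,\ 32e^{1/\theta}\lambda_{2\tau}^2)$-clear, so that its allowed delay is*
$$\text{(Delay)}\qquad d=\big\lceil 32e^{1/\theta}\lambda_{2\tau}^2/\Delta^2\big\rceil .$$
*For every sequence of means, the following holds on $\Omega$.*

*(i) No false alarm is ever raised.*

*(ii) Conditionally on the observations, each admissible change is missed with probability at most $\theta/R$.*

*(iii) For every $n$, conditionally on the observations, the probability that some admissible change $\tau\le n$ is missed is at most $3n\theta/R^3$.*

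**Remark 5 (Scaling)** *With $\theta=1$, the delay is $O(1+\ln(\tau/\delta)/\Delta^2)$, as for a single change. Part (iii) is then informative once $R$ is of order $n^{1/3}$. The polynomial cost can thus be placed entirely on the length of the segment that precedes the change.*

## 5. The price of robustness to arbitrary changes

The obstruction is as follows. A small change forces an alarm, which cannot come early. Suppose a larger change occurs at about the time of this alarm. If it occurred just after the alarm, a second alarm is required. If it occurred just before, a second alarm is false. The two cases differ on only a few observations, and later data do not help to tell them apart.

A first consequence is that randomization is necessary under Assumption 1.

**Proposition 6 (Deterministic strategies)** *Let $A,B\ge1$ and $\alpha<1/2$. For $n$ large enough, every deterministic $\alpha$-uniformly-good strategy misses an $(A,B)$-clear change on some noiseless sequence.*

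The remaining lower bounds apply to all randomized strategies, and already hold for i.i.d. standard Gaussian noise. For a single change at a fixed horizon, error probabilities can be made exponentially small in the energy. Three changes are enough to rule this out.

**Theorem 7 (No exponential confidence)** *Let $E\ge4$ and $n\ge6E^2$. For every strategy there is a sequence of means in $[-3,3]$, with at most three changes, on which either the false alarm probability or the probability of missing an $(E,E)$-clear change exceeds $1/(60E\ln E)$.*

Over long horizons we obtain the exact leading constant.

**Theorem 8 (Optimal miss probability)** *Fix $\alpha,\varepsilon\in(0,1)$ and $a,b\ge1$. Put $\kappa=2(1+\varepsilon)^3$ and $\beta_n=\beta_n^\star(a\ln n,\,b\ln n,\,\alpha)$. Then*
$$\liminf_{n\to\infty}\beta_n\ \ge\ \frac{1-\alpha}{3+\ln(2b)/\ln(1+2/a)} .$$
*If $a>\kappa$ and $\varepsilon b>48$, the clock strategy gives*
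$$\limsup_{n\to\infty}\beta_n\ \le\ \frac{\kappa}{(a-\kappa)\ln(\varepsilon b/48)} .$$
*Consequently, the lower and upper limits of $E_n^{\rm one}(\delta)/\ln n$, as $n\to\infty$, are both of the form*
$$\text{(Confidence)}\qquad \frac{2+o(1)}{\delta\ln(1/\delta)}\qquad\text{as }\delta\to0 .$$

For small $\alpha$ and large $a,b$, the optimal miss probability is thus about $2/(a\ln b)$. Waiting longer helps very little. For fixed $a$, a miss probability $\beta$ requires a delay exponential in $1/\beta$.

Our main result concerns the detection of all strong changes.

**Theorem 9 (Cube-root law)** *There is a numerical constant $n_0$ such that the following holds for $n\ge n_0$, $n^{-1/2}\le\beta\le1/4$ and $0<\alpha\le\beta$. With $L=\ln(n/\alpha)$ and $G=\ln(e\beta/\alpha)$,*
$$\text{(Energy)}\qquad\frac1{50}\Big(\frac{nLG^2}{\beta\ln n}\Big)^{1/3}\ \le\ E_n^{\rm all}(\alpha,\beta)\ \le\ 300\Big(\frac{nL^3}{\beta\ln n}\Big)^{1/3}.$$
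*The upper bound is achieved by the clock strategy.*

**Discussion about optimality** If $\alpha\le\beta n^{-c}$ for a fixed $c>0$, then $G$ and $L$ have the same order and the bounds match. For instance,
$$E_n^{\rm all}(1/n,\,1/4)\asymp(n\ln^2n)^{1/3}.$$
If $\alpha=\beta=\delta$, the threshold lies between constant multiples of $(n/\delta)^{1/3}$ and $(n\ln^2n/\delta)^{1/3}$. In that case the lower bound uses only means in $[-2,2]$.

**Remark 10 (Interpretation)** *The exponent can be read informally by ignoring logarithms. A jump of size $1$ is clear after $E$ quiet steps. To hold an alarm back for that long, the preceding jump must have squared size about $1/E$. That jump is itself clear after $E^2$ quiet steps. The stream therefore has room for $n/E^2$ attempts, and each causes an error with probability about $1/E$.*

## 6. Discussion and extensions

**A weaker notion of false alarm** The lower bounds rest on the requirement that each alarm reports a change that occurred *after the previous alarm*. Suppose we only ask that each alarm reports *a change of its own*. Then logarithmic energy suffices, with no separation and no randomization.

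Let $\nu_t=\sqrt{2\ln(4t^3/\delta)}$. In the spirit of the multiscale constraint of Frick et al. (2014), call an interval *$c$-flat* if there is a level $y$ such that each of its subintervals $I$ satisfies
$$\Big|\sum_{i\in I}(Y_i-y)\Big|\le c\,\nu_{\max I}\sqrt{|I|}.$$
The following strategy raises an alarm on strong evidence, but restarts from the earlier time at which weak evidence appeared. With $p_0=1$, set
$$T_k=\min\{t>T_{k-1}:[p_{k-1},t]\text{ is not 4-flat}\},\qquad p_k=\min\{t>p_{k-1}:[p_{k-1},t]\text{ is not 1-flat}\}.$$
Note that $p_k\le T_k$.

**Theorem 11 (Back-dated restart)** *For every sequence of means, with probability at least $1-\delta$:*

*(i) for each alarm $T_k$, the interval $[p_{k-1},p_k)$ contains a change point, so alarms never outnumber changes;*

*(ii) no $(202\nu_{2\tau}^2,\,101\nu_{2\tau}^2)$-clear change $\tau$ is missed.*

The choice of criterion therefore matters. If an alarm triggers an inspection, a second alarm for a change that preceded the inspection is wasted, and Theorems 8 and 9 apply. If alarms serve to list changes, Theorem 11 applies.

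**False positive rates** Controlling only the expected fraction of false alarms, as in Sankararaman and Narayanaswamy (2023), does not restore exponential confidence. In Theorem 7 at most three alarms are not false, so any false alarm makes that fraction at least $1/4$.

**Limitations** For $\alpha=\beta$, a factor $\ln^{2/3}n$ remains open in Theorem 9. Our constructions use jumps of very different sizes, and do not cover strategies that need only react to jumps above a fixed size. They also give no lower bound on tracking error, since the missed changes lie close to an alarm.

## Conclusion

Without separation, sequential detection of several changes needs polynomial energy, whereas batch detection and sequential detection of one change need logarithmic energy. The cause is uncertainty about the order of an alarm and a nearby change. Spreading alarms uniformly on a logarithmic time scale is the optimal response. It gives the exponent $1/3$ for all changes together, and the sharp leading constant for one given change.

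## Appendix A. Detection by the clock strategy

**Proof of Lemma 3:** Each $Z_{t,w,w'}-\mathbb EZ_{t,w,w'}$ is a linear combination of the $\xi_i$ whose squared coefficients sum to $1$. Hence
$$\mathbb P(\Omega^c)\le\sum_{t\ge2}2|\mathcal W_t|^2e^{-\lambda_t^2/2}=\frac\delta3\sum_{t\ge2}\frac1{t\ln^2t}\le\delta.\qquad\square$$

**Lemma 12 (A miss requires a badly placed tick)** *Let $\mu$ be constant on $(\tau-\ell,\tau]$ and on $(\tau,\tau+d]$. Let $w\le\ell$ and $w'\le d$ belong to $\mathcal W$, with $w=1$ or $\ell-w+1\ge R$. Assume one of the following:*

*(a) $w+w'-1\le R$;*

*(b) $\ell-w+1\ge R^2$ and $d\ge e^{1/\theta}(w+w')$.*

*Put $W=(\tau-w+1,\tau]$. On $\Omega$,*
$$\sum_{s\in W}\varphi_s\le\frac{\theta(w-1)}{\ell-w+2}.\tag{3}$$
*Moreover, on $\Omega$, if $[\tau-w+1,\tau+w']$ is a certificate and the clock does not tick in $W$, then an alarm is raised in $(\tau,\tau+d]$.*

**Proof:** By (1), $x_s\ge\ell-w+2$ for $s\in W$, which gives (3). If $W$ is not empty, then $w>1$, so these ages exceed $R$. An alarm in $W$ therefore requires a tick.

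Suppose that the certificate holds, that there is no tick in $W$, and that there is no alarm in $(\tau,\tau+d]$. Then the last $T_k\le\tau+d$ satisfies $T_k\le\tau-w+1$. For $s\in[\tau+w',\tau+d]$, the certificate and (1) give
$$T_k\le\tau-w+1\le\rho_s\le\tau,\qquad x_s\le s-\tau+w-1 .$$

In case (a), $x_{\tau+w'}\le R$, so an alarm is raised at $\tau+w'$. This is a contradiction.

In case (b), applying (1) at time $\rho_s$ gives $x_{\rho_s}\ge\ell-w+1\ge R^2$. Hence
$$\sum_{s=\tau+w'}^{\tau+d}\varphi_s\ \ge\ \theta\sum_{i=w+w'-1}^{d+w-1}\frac1i\ \ge\ \theta\ln\frac{d+w}{w+w'-1}\ \ge\ 1 .$$
The clock ticks in this interval and an alarm is raised, again a contradiction. $\square$

**Proof of Theorem 4:**

**i) False alarms.** Each interval $[T_{k-1},T_k]$ contains a certificate. On $\Omega$, the mean is therefore not constant on it.

**ii) One change.** Let $\tau$ be admissible, with associated lengths $\ell$ and $d$. Let $w$ be the smallest power of two with $w\Delta^2>8\lambda_{2\tau}^2$. If $w\ge2$, then $w\le16\lambda^2_{2\tau}/\Delta^2$, and so
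$$\ell\ge2Rw,\qquad d\ge2e^{1/\theta}w.\tag{4}$$
In all cases $w\le\min(\ell,d)$ and $\tau+w\le2\tau$. Since $\lambda_t$ is nondecreasing,
$$|\mathbb EZ_{\tau+w,w,w}|=\Delta\sqrt{w/2}>2\lambda_{\tau+w}.$$
Thus $C=[\tau-w+1,\tau+w]$ is a certificate on $\Omega$.

We check the hypotheses of Lemma 12 with $w'=w$. If $w\ge2$, then (4) gives $\ell-w+1\ge(2R-1)w+1\ge R$. If (a) fails, then $2w\ge R+2$, so $w\ge2$ and
$$\ell-w+1\ge(2R-1)(R+2)/2+1\ge R^2.$$
Together with (4), this gives (b).

A miss therefore requires a tick in $W$. This is impossible if $w=1$. Otherwise, by (2), (3) and (4), it has conditional probability at most $\theta/(2R-1)\le\theta/R$.

**iii) All changes.** List the admissible changes as $\tau_1<\tau_2<\dots$, with $w_i$, $C_i$, $W_i$ as above, and set $\tau_i=0$ for $i\le0$. Call $i$ *exposed* if $\varphi_s>0$ for some $s\in W_i$. This property depends only on the observations, and only exposed changes can be missed. We claim that every exposed $i$ satisfies
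$$\tau_i-\tau_{i-3}\ge R^2.\tag{5}$$

For $i\ge2$, let $g=\tau_i-\tau_{i-1}$. By (4), each of $w_{i-1}$ and $w_i$ either equals $1$ or is at most $g/2$. Hence $w_{i-1}+w_i\le g+1$, that is, $\max C_{i-1}\le\min C_i$.

Now let $i\ge4$ and $s\in W_i$. Then $s\ge\max C_{i-1}$, so $\rho_s\ge\min C_{i-1}\ge\max C_{i-2}$. It follows that $\rho_{\rho_s}\ge\min C_{i-2}\ge\tau_{i-3}$. For $i\le3$, the inequality $\rho_{\rho_s}\ge\tau_{i-3}$ is trivial. If $\varphi_s>0$, then
$$R^2\le x_{\rho_s}=\rho_s-\rho_{\rho_s}\le\tau_i-\tau_{i-3},$$
which proves (5).

Since $\sum_{i:\tau_i\le n}(\tau_i-\tau_{i-3})\le3n$, at most $3n/R^2$ of these changes are exposed. A union bound and part (ii) conclude the proof. $\square$

**Proof of Theorem 9, upper bound:** Apply Theorem 4 with
$$\delta=\alpha/2,\qquad R=\Big\lceil\Big(\frac{24n}{\beta\ln n}\Big)^{1/3}\Big\rceil,\qquad\theta=\frac1{\ln R}.$$
For large $n$, uniformly in $\alpha$ and $\beta$, we have
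$$n^{1/4}\le R\le3\Big(\frac n{\beta\ln n}\Big)^{1/3},\qquad\lambda_{2n}^2=2L+O(\ln\ln n)\le3L.$$
Let $E=32R\lambda_{2n}^2$, which is at most $288L\,(n/(\beta\ln n))^{1/3}$. Every $(E,E)$-clear change $\tau\le n$ is admissible, with allowed delay at most $\lceil E/\Delta^2\rceil$. Since $\theta\le4/\ln n$, the probability of missing one is at most $\alpha/2+3n\theta/R^3\le\beta$. $\square$

**Proof of Theorem 8, upper bound:** Use the grid with parameter $\varepsilon$, and take
$$R=1,\qquad\delta=\min(\alpha,1/\ln n),\qquad\theta=1/\ln(\varepsilon b/48).$$
As above, there is no false alarm on $\Omega$. Also, $\lambda_n^2=(2+o(1))\ln n$.

Consider a clear change of size $\Delta$, and put $u=2(1+\varepsilon)^2\ln n/\Delta^2$. Let $w\le w'$ be the smallest elements of $\mathcal W$ that are at least $u$ and $u/\varepsilon$ respectively. Then $w\le\lceil(1+\varepsilon)u\rceil$, so $w\le\ell$ and $w-1\le\kappa\ell/a$.

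If $w'=1$, condition (a) of Lemma 12 holds. Otherwise $u/\varepsilon>1$ and $w'\le\lceil2u/\varepsilon\rceil\le3u/\varepsilon$. Then
$$w+w'\le\frac{48\ln n}{\varepsilon\Delta^2}\le de^{-1/\theta},$$
so condition (b) holds. In both cases $w'\le d$.

Next,
$$(\mathbb EZ_{\tau+w',w,w'})^2\ge\frac{u\Delta^2}{1+\varepsilon}=2(1+\varepsilon)\ln n.$$
For large $n$, the certificate therefore fails with probability at most
$$\exp\Big(-\tfrac12\big(\sqrt{2(1+\varepsilon)\ln n}-\lambda_n\big)^2\Big)=o(1),$$
uniformly over processes and changes. By Lemma 12 and (2), the miss probability is at most $\delta+o(1)+\theta\kappa/(a-\kappa)$. $\square$

## Appendix B. Lower bounds

**Proof of Proposition 6:** For $|h|\le1$, consider the variable equal to $-h$ with probability $1-|h|/2$, and to $\operatorname{sign}(h)(2-|h|)$ otherwise. It is centered and its range has length at most $2$, so Hoeffding's lemma makes it $1$-sub-Gaussian.

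Hence, if two finite sequences satisfy $\sum_t|y_t-\mu_t|\le1$, some process with means $\mu$ produces $y$ with probability at least $1/2$. Run on $y$, the strategy thus raises no alarm that would be false for $\mu$.

Let $\eta=1/\lceil A\rceil$, $\tau=\lceil A/\eta^2\rceil$ and $y_t=\eta\,\mathbb I\{t>\tau\}$. Comparison with $\mu=0$ shows that there is no alarm up to time $\tau+\lceil A\rceil$. If the clear change $\tau$ is missed, we are done. Otherwise $\tau+\lceil A\rceil<T_1\le\tau+\lceil B/\eta^2\rceil$.

The sequence $y'_t=y_t+\mathbb I\{t>T_1\}$ has the same first alarm and, for large $n$, a clear change at $T_1$. Comparison with $\mu_t=y_t+\mathbb I\{t\ge T_1\}$ shows that no second alarm is raised on $y'$. This change is missed. $\square$

### B.1. One episode

From now on the noise is i.i.d. standard Gaussian. Fix $A,G>0$ and $B>K>0$. Put $\gamma=2G/A$ and choose an integer $v_0\ge1/\gamma$. Define
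$$\eta=\sqrt{K/v_0},\qquad D=\lceil B/\eta^2\rceil,\qquad v_j=v_{j-1}+\lfloor\gamma v_{j-1}\rfloor,\qquad J=\min\{j:v_j\ge D\}\ge1,$$
$$\Delta_j=\sqrt{A/v_j},\qquad d_j=\lceil B/\Delta_j^2\rceil,\qquad M=\max\big(\lceil A/\eta^2\rceil,d_0\big).$$

An *episode* consists of $N=v_0+M+v_J+d_J$ consecutive times, which we label by the interval $(-M-v_0,\ v_J+d_J]$. Its mean is $-\Delta_0$ up to time $-M$, and $0$ on $(-M,0]$. At positive times $t$, the mean follows one of $4J+2$ patterns, where $1\le j\le J$ and $s=\pm1$:

| Pattern | Mean at $t>0$ |
|---|---|
| $0$ | $0$ |
| $1$ | $\eta$ |
| $(j,s)$ | $\eta+s\Delta_j\,\mathbb I\{t>v_j\}$ |
| $(j,s)'$ | $\eta+s\Delta_j\,\mathbb I\{t>v_{j-1}\}$ |

The *designated* changes are those at $-M$ and $0$ in pattern $1$, and the one at $v_j$ in pattern $(j,s)$. Each is $(A,B)$-clear, with both of its windows inside the episode.

The episode may be preceded by any history. We require only that the pair formed by this history and the seed has the same law under all patterns, and is independent of the noise in the episode.

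Let $m_1$ and $m_{j,s}$ be the probabilities of missing a designated change under patterns $1$ and $(j,s)$. Let $f_0$ and $f_{j,s}$ be the probabilities of a false alarm during the episode under patterns $0$ and $(j,s)'$.

**Lemma 13 (Errors in one episode)** *For $z\ge0$, let $\Lambda=e^{G+z\sqrt{2G}}$, and put*
$$S=\sum_{j,s}(m_{j,s}+\Lambda f_{j,s}),\qquad q=1-m_1-\sqrt{e^Kf_0}.$$
*Then $S\ge q$ and $S\ge2q-2Je^{-z^2/2}$.*

**Proof:** Let $T$ be the first alarm at a positive time. Put $F_j=\{v_{j-1}<T\le v_j\}$ and $q_j=\mathbb P_1(F_j)$.

**i) The first alarm is neither early nor late.** Let $V$ be the event that there is an alarm in $(-M,0]$ and that $T\le v_0$. Under pattern $0$, the alarm $T$ is false on $V$, so $\mathbb P_0(V)\le f_0$.

The likelihood ratio of pattern $1$ to pattern $0$, up to time $v_0$, has second moment $e^{v_0\eta^2}=e^K$ under pattern $0$. By the Cauchy–Schwarz inequality, $\mathbb P_1(V)\le\sqrt{e^Kf_0}$.

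Under pattern $1$, if no designated change is missed and $V$ fails, then $v_0<T\le D\le v_J$. Therefore $\sum_jq_j\ge q$.

**ii) The second alarm is ambiguous.** Fix $j$, and put
$$g=v_j-v_{j-1},\qquad X=\frac1{\sqrt g}\sum_{t=v_{j-1}+1}^{v_j}(Y_t-\eta).$$
Patterns $(j,s)'$ and $(j,s)$ differ only on $(v_{j-1},v_j]$. The likelihood ratio of the former to the latter is
$$\exp\big(s\Delta_j\sqrt g\,X-g\Delta_j^2/2\big).$$
Since $g\Delta_j^2\le\gamma A=2G$, this ratio is at least $1/\Lambda$ on $\{sX\ge-z\}$.

Let $H$ be the event that there is an alarm in $(v_j,v_j+d_j]$. Under $(j,s)'$, the mean is constant after $v_{j-1}$, so on $F_j\cap H$ the alarm that follows $T$ is false. Consequently,
$$\Lambda f_{j,s}\ \ge\ \mathbb P_{j,s}\big(F_j\cap H\cap\{sX\ge-z\}\big)\ \ge\ \mathbb P_1\big(F_j\cap\{sX\ge-z\}\big)-m_{j,s}.$$
The last step uses that patterns $(j,s)$ and $1$ agree up to $v_j$. Under pattern $1$, $X$ is standard Gaussian. Summing over the two signs gives
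$$\sum_s(m_{j,s}+\Lambda f_{j,s})\ \ge\ q_j+\mathbb P_1\big(F_j\cap\{|X|\le z\}\big)\ \ge\ \max\big(q_j,\ 2q_j-2e^{-z^2/2}\big).$$
Summing over $j$ proves both inequalities. $\square$

Suppose now that $A=B$ and $\gamma\le1$. Then $d_j=v_j$, $M=D>v_0$ and $v_J\le2D$. Also $v_j\ge(1+\gamma/2)v_{j-1}$, because $\gamma v_{j-1}\ge1$. Hence
$$N\le6D,\qquad J\le1+\frac{\ln(D/v_0)}{\ln(1+\gamma/2)}.\tag{6}$$

**Proof of Theorem 7:** Use one episode with $A=B=E$, $G=K=1$ and $v_0=\lceil E/2\rceil$, and keep the mean constant afterwards. Every pattern has at most three changes and takes values in $[-3,3]$. We have $D\le\min(E^2,2Ev_0)$, so (6) gives $N\le6E^2$ and
$$J\le1+(E+1)\ln(2E)\le3E\ln E.$$
Suppose all the error probabilities are at most $p=1/(20J)$. Lemma 13 with $z=0$ gives
$$1\le2J(1+e)p+2p+\sqrt{ep}<0.38+0.1+0.37,$$
which is false. $\square$

### B.2. Repeated episodes

We fill $[1,n]$ with $k=\lfloor n/N\rfloor$ episodes and keep the mean constant after the last one. The patterns are drawn independently from a distribution $\pi$. Guarantees that hold for every deterministic sequence of means also hold on average over this draw.

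Lemma 13 applies to episode $i$ conditionally on any event of positive probability determined by the seed and by the earlier patterns and observations.

**Proof of Theorem 8, lower bound:** Fix $\zeta\in(0,1)$ and take
$$A=a\ln n,\quad B=b\ln n,\quad G=(1-\zeta)\ln n,\quad K=\tfrac12\ln n,\quad v_0=\lceil A\rceil .$$
Then $\gamma=2(1-\zeta)/a$ is fixed, and $v_0\ge1/\gamma$ for large $n$. As $n\to\infty$, we have $D/v_0\to2b$, and $v_j/v_0\to(1+\gamma)^j$ for each $j$. For large $n$, therefore,
$$J\le1+\frac{\ln(2b)}{\ln(1+\gamma)},\qquad N=O(\ln n).$$

Consider an $\alpha$-uniformly-good strategy with worst-case miss probability $\beta$, and let $\pi$ be uniform. Let $\mathcal N_i$ be the event that there is no false alarm before episode $i$. It has probability at least $1-\alpha$.

For some $i$, the first false alarm falls in episode $i$ with probability at most $\alpha/k$. Conditionally on $\mathcal N_i$, and with $\beta'=\beta/(1-\alpha)$, we obtain
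$$f_0,\ f_{j,s}\le\frac{(4J+2)\alpha}{k(1-\alpha)}=O\Big(\frac{\ln n}n\Big),\qquad m_{j,s}\le\beta',\qquad m_1\le2\beta' .$$
Take $z=(\ln n)^{1/4}$, so that $\Lambda=n^{1-\zeta+o(1)}$. Then $\Lambda f_{j,s}$, $e^Kf_0$ and $e^{-z^2/2}$ all tend to $0$, uniformly over strategies. The second inequality of Lemma 13 gives
$$2J\beta'\ge2(1-2\beta')-o(1).$$
Thus $\beta\ge(1-\alpha-o(1))/(J+2)$. Letting $n\to\infty$ and then $\zeta\to0$ proves the lower bound.

For the last assertion of the theorem, fix $c>0$ and take $\alpha=\delta$, $a=b=c/(\delta\ln(1/\delta))$ and $\varepsilon=1/\ln b$. As $\delta\to0$, both bounds equal $(2/c+o(1))\delta$. They are eventually above $\delta$ if $c<2$, and below $\delta$ if $c>2$. The assertion follows because $\beta_n^\star(E,E,\delta)$ is nonincreasing in $E$. $\square$

**Proof of Theorem 9, lower bound:** Let $E$ be the claimed lower bound. By monotonicity, it suffices to show that no strategy has the required guarantees at this value. Suppose that one does.

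**i) Parameters.** We have $1\le G\le L\le3G\ln n$ and $n^{-1/2}\le\beta\le1/4$. For large $n$, uniformly in $\alpha$ and $\beta$, these inequalities give
$$\frac EG\ge n^{1/4},\qquad1\le\frac EL\le\frac{\sqrt n}{50},\qquad\frac{E^2}{GL}\le\frac n{2500}.$$
Build episodes with $A=B=E$, the given $G$, $K=L/10$ and $v_0=\lceil1/\gamma\rceil$. Then $\gamma\le1$, $v_0\le E/G$ and
$$D\le20v_0E/L\le v_0\sqrt n.$$
Since $\ln(1+\gamma/2)\ge\gamma/4=G/(2E)$, inequality (6) yields
$$J\le\bar J:=\frac{2E\ln n}G,\qquad N\le\frac{120E^2}{GL}\le n.$$
Hence $k\ge n/(2N)$, and
$$\frac k{\beta\bar J}\ \ge\ \frac{nLG^2}{480\,E^3\beta\ln n}\ =\ \frac{50^3}{480}\ >\ 260.\tag{7}$$

**ii) Choice of an episode.** Let $\pi$ give mass $1/4$ to each of the patterns $0$ and $1$, and mass $1/(8J)$ to every other pattern. Let $\mathcal N_i$ be the event that, before episode $i$, no alarm is false and no designated change is missed. Then $\mathbb P(\mathcal N_i)\ge1-\alpha-\beta\ge1/2$.

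The events in each of the two families below are disjoint, so
$$\sum_{i=1}^k\left[\frac{\mathbb P(\mathcal N_i,\text{ false alarm in episode }i)}{\alpha}+\frac{\mathbb P(\mathcal N_i,\text{ designated miss in episode }i)}{\beta}\right]\le2 .$$
Choose $i$ whose term is at most $2/k$. Conditionally on $\mathcal N_i$, the two errors have probabilities at most $4\alpha/k$ and $4\beta/k$. Dividing by the masses of $\pi$ gives
$$m_1\le\frac{16\beta}k,\qquad f_0\le\frac{16\alpha}k,\qquad\sum_{j,s}m_{j,s}\le\frac{32J\beta}k,\qquad\sum_{j,s}f_{j,s}\le\frac{32J\alpha}k .$$

**iii) Contradiction.** Apply Lemma 13 with $z=0$, so that $\Lambda=e\beta/\alpha$. By (7),
$$S+m_1\le\big(32(1+e)+16\big)\frac{\bar J\beta}k<0.53 .$$
Moreover, $e^K=(n/\alpha)^{1/10}\le n^{1/5}\beta/\alpha$ and $\bar J\ge n^{1/4}$. Using (7) again,
$$e^Kf_0\le\frac{16\,n^{1/5}}{260\,\bar J}\le\frac1{16}.$$
Thus $S+m_1+\sqrt{e^Kf_0}<0.78$, which contradicts $S\ge q$.

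Finally, if $\alpha=\beta$, then $G=1$, $\Delta_j^2\le2$ and $\eta^2\le L/(5E)\le1/5$. All the means then lie in $[-2,2]$. $\square$

## Appendix C. Detection with back-dated restart

**Proof of Theorem 11:** By a union bound, with probability at least $1-\sum_t2te^{-\nu_t^2/2}\ge1-\delta$, every interval $I$ satisfies
$$\Big|\sum_{i\in I}\xi_i\Big|\le\nu_{\max I}\sqrt{|I|}.$$
We work on this event. Every interval on which $\mu$ is constant is then $1$-flat, which proves (i).

For (ii), let $\tau$ be a clear change with lengths $\ell$ and $d$, and put $r=\tau-d+1$. Note that $\ell\ge2d-1$ and $\tau+d\le2\tau$.

If $[r,\tau+d]$ were $4$-flat, its level would be within $5\nu_{2\tau}/\sqrt d$ of both $\mu_\tau$ and $\mu_{\tau+1}$. This would give $d\Delta^2\le100\nu_{2\tau}^2$, which is false. Since subintervals of a $4$-flat interval are $4$-flat, it now suffices to show that $p_k\le r$ whenever $T_k\le\tau$.

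Suppose not, and take the first $k$ with $T_k\le\tau$ and $p_k>r$. Put $p=p_{k-1}\le r$. Then $[p,r]$ is $1$-flat, say with level $y$, whereas $[p,\tau]$ is not $4$-flat. In particular $\mu$ is not constant on $[p,\tau]$, so $p\le\tau-\ell$.

The interval $(r-d,r]$ is contained in both $[p,r]$ and $(\tau-\ell,\tau]$. Hence $|\mu_\tau-y|\le2\nu_r/\sqrt d$.

Split any interval $I\subset[p,\tau]$ into $I_1=I\cap[p,r]$ and $I_2=I\cap(r,\tau]$. We have $|I_2|<d$, and $\nu_r\le\nu_{\max I}$ if $I_2$ is not empty. Therefore
$$\Big|\sum_{i\in I}(Y_i-y)\Big|\le\nu_{\max I}\Big(\sqrt{|I_1|}+3\sqrt{|I_2|}\Big)\le\sqrt{10}\,\nu_{\max I}\sqrt{|I|}.$$
So $[p,\tau]$ is $4$-flat, a contradiction. $\square$
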